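# How many σ-natural extensions does the main natural extension of a credal network need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main natural extension of a credal network is the intersection of its σ-natural extensions over all orders σ consistent with the graph. We study intersections over only some of the orders. If the local credal sets are positive and none is a singleton, these intersections correspond one-to-one to convex geometries of ancestral sets, and the number of orders needed for equality is the width of the graph. For $n$ isolated binary nodes we find how many of the $n$ necessary orders can be spared in approximate inference. With the best $n-r$ orders and local odds ratios at most $\lambda$, upper posterior probabilities are overestimated by a worst-case factor $\lambda^{\Theta(1+r/\log(2n/r))}$. For unconditional probabilities and a fixed common local interval, there is a second threshold at $r=(\log n)^{2+o(1)}$. Beyond it, every choice of orders gives upper probability near 1 to some event whose upper probability in the main natural extension is near 0.

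**Keywords.** credal networks, σ-natural extensions, independent natural extension, convex geometries, Santha–Vazirani sources

## 1. Introduction

A credal network [3] attaches conditional credal sets to the nodes of a directed acyclic graph. Bronevich and Rozenberg [1] build a joint credal set from these data in two steps. Every linear order σ consistent with the graph gives a *σ-natural extension*, in which each variable obeys its local model given all its predecessors. The intersection over all σ is the *main natural extension*.

In a single σ-natural extension, upper expectations are found by backward induction, and every further order can only tighten the bounds. This suggests three questions.

1. Which credal sets arise by intersecting some of the σ-natural extensions, and how many orders give the main one?
2. How much is lost in posterior inference when fewer orders are used?
3. How much is lost in unconditional inference?

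The two extreme cases are well known. For isolated nodes, one order gives the forward irrelevant product [6], and all orders give the independent natural extension [7]. For bits with symmetric intervals, these are the Santha–Vazirani sources [18] and the strong Santha–Vazirani sources (see [12]). For general graphs, the main natural extension is the irrelevant natural extension of [3, 4]. We know of no study of the intersections in between.

We answer the first question for all graphs, assuming that the local credal sets are positive and none is a singleton. A family of orders matters exactly through the convex geometry that it generates. It follows that the number of orders needed is the width of the graph.

For the other two questions we take $n$ isolated binary nodes, so that equality needs $n$ orders, and we allow $n-r$ orders. One might expect a few well-chosen orders to give a fair approximation. In fact almost all $n$ are needed. If all nodes have the same fixed interval $[l,u]$, $0<l<u<1$, the results are as follows.

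- If $r=O(\log n)$, suitable orders give all upper posterior probabilities within a constant factor. If $r/\log n\to\infty$, no choice of orders does.
- If $r=o((\log n/\log\log n)^2)$, suitable orders give all unconditional upper probabilities within a constant factor plus $o(1)$. If $r/(\log n)^2\to\infty$, every choice raises the upper probability of some event from $o(1)$ to $1-o(1)$.
- If $r\geqslant(\ln n)^4$, one event does this for all choices at once. So it does not help to select the orders after seeing the query.

For the worst case over intervals, we give the posterior loss of every family of orders exactly, as a combinatorial parameter. We also prove a sensitivity bound of separate interest: widening $r$ of the intervals by $\theta$ on the log-odds scale raises upper probabilities in the independent natural extension by at most $\theta\sqrt r/2$, whatever $n$ is.

Section 2 fixes the notation, and Section 3 classifies the partial intersections. Section 4 treats the worst-case posterior loss. Section 5 gives the lower bounds for a fixed interval. Section 6 proves the sensitivity bound and the positive result for unconditional probabilities.

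## 2. Credal networks and their natural extensions

Let $G$ be a directed acyclic graph on $V=\{1,\dots,n\}$. Node $i$ carries a variable $x_i$ with finitely many values. For every value of its parents $x_{pa(i)}$ it also carries a *local credal set* $\mathbf p_i(x_{pa(i)})$. Throughout, this is a non-empty closed convex set of strictly positive densities.

A set of nodes is *ancestral* if it contains the parents of its members. We write $nd(i)$ for the set of nodes other than $i$ and its descendants. It is the largest ancestral set omitting $i$. The *width* of $G$ is the largest size of a set of nodes none of which is a descendant of another.

An *order* always means a linear order σ on $V$ in which parents precede children. The set of nodes preceding $i$ is $pre_\sigma(i)$.

**Definition 2.1** ([1]). The *σ-natural extension* $\mathbf p^\sigma$ consists of the positive densities $p$ such that $p(x_i\mid x_{pre_\sigma(i)})\in\mathbf p_i(x_{pa(i)})$ for all $i$ and all values of the conditioning variables. The *main natural extension* $\mathbf p^*$ is the intersection of all $\mathbf p^\sigma$.

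For a non-empty family Σ of orders, put $\mathbf p^\Sigma=\bigcap_{\sigma\in\Sigma}\mathbf p^\sigma$. Upper probabilities over $\mathbf p^\Sigma$ and $\mathbf p^*$ are written $\overline P^\Sigma$ and $\overline P^*$. Conditioning is elementwise. The probability measures of densities $p,q$ are $P,Q$.

We often use *averaging*: if $p(x_i\mid x_B)$ always lies in $\mathbf p_i(x_{pa(i)})$ and $pa(i)\subseteq A\subseteq B$, then so does $p(x_i\mid x_A)$, by convexity. In particular, $\mathbf p^*$ is described by the conditions $p(x_i\mid x_{nd(i)})\in\mathbf p_i(x_{pa(i)})$.

We also use the Azuma–Hoeffding inequality [14]. If each of $Y_1,\dots,Y_m$, given the past, ranges over an interval of length 1 and has mean at most 0, then $P(\sum Y_i\geqslant y)\leqslant e^{-2y^2/m}$ for $y\geqslant0$.

**Remark 2.1.** We take only definitions from [1]. The d-separation property stated there for $\mathbf p^*$ fails in general, in line with the asymmetry described in [4, 5]. Take a binary chain $x_1\to x_2\to x_3$ with precise uniform local models for $x_1,x_2$ and the interval $[0.4,0.6]$ for $x_3$. Every member of $\mathbf p^*$ has $p(x_1=1\mid x_2)=0.5$. The member with $p(x_3=1\mid x_1,x_2)=0.4+0.2x_1$ has $p(x_1=1\mid x_2,x_3=1)=0.6$.

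## 3. Partial intersections and convex geometries

**Definition 3.1.** A subset of $V$ is *Σ-convex* if it is an intersection of initial segments of orders in Σ. The sets $\emptyset$ and $V$ count as initial segments. The family of convex sets is $\mathcal C(\Sigma)$. Their complements, the unions of final segments, are called *open*.

A *convex geometry* is a family of subsets of $V$ that contains $\emptyset$ and $V$, is closed under intersection, and in which every member other than $V$ can be enlarged by one element within the family. Edelman and Jamison [9] showed that convex geometries are exactly the families generated by linear orders as in Definition 3.1.

**Lemma 3.1.** *Let $C$ be Σ-convex and $p\in\mathbf p^\Sigma$.*

*a) If $i\notin C$ and $pa(i)\subseteq C$, then $p(x_i\mid x_C)\in\mathbf p_i(x_{pa(i)})$.*

*b) There is a chain of convex sets from $C$ to $V$ that adds one node at a time.*

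*Proof.* a) One of the initial segments defining $C$ omits $i$. Hence $C\subseteq pre_\sigma(i)$ for some $\sigma\in\Sigma$, and averaging applies.

b) Start with the segment $V$ of every order. Shorten the segments, one node at a time, to those defining $C$. Each step removes at most one node from the intersection. ∎

**Theorem 3.1.** *Assume that no local credal set is a singleton. Then $\mathbf p^\Sigma\subseteq\mathbf p^{\Sigma'}$ iff $\mathcal C(\Sigma')\subseteq\mathcal C(\Sigma)$. Hence the sets $\mathbf p^\Sigma$ correspond one-to-one to the convex geometries whose members are all ancestral.*

*Proof.* Sufficiency follows from Lemma 3.1a with $C=pre_\tau(i)$, $\tau\in\Sigma'$.

Now assume $\mathbf p^\Sigma\subseteq\mathbf p^\tau$. We claim that for each $i$ the set $S=pre_\tau(i)$ lies in $pre_\sigma(i)$ for some $\sigma\in\Sigma$. Suppose not, and put $T=S\cup\{i\}$.

For each $j\ne i$ and each value of its parents, choose a density $q_j$ and a vector $d_j\neq0$ with $q_j\pm d_j\in\mathbf p_j(x_{pa(j)})$. For $j=i$, let $q_i$ be an extreme point of the local set and let $d_i$ be any non-zero vector with zero sum. Put $v_j=d_j/q_j$, a function of $x_j$ and $x_{pa(j)}$. For small $\eta>0$ define
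$$p=\Big(1+\eta\prod_{j\in T}v_j\Big)\prod_{j\in V}q_j .$$

Take any order, and let $j$ be the last node of $T$ in it. Then $p$ is the product of the kernels $q_a$, $a\neq j$, and the kernel
$$q_j+\eta\, d_j\prod_{a\in T\setminus\{j\}}v_a .$$
Each kernel is a density in its own variable and otherwise depends only on earlier variables. So these are the successive conditionals of $p$ in that order.

For the orders in Σ we have $j\ne i$, so $p\in\mathbf p^\Sigma$ for small η. Thus $p\in\mathbf p^\tau$, which gives
$$q_i+\eta\,d_i\prod_{a\in S}v_a\in\mathbf p_i(x_{pa(i)})\quad\text{for all }x_S .$$
Choose $x_S$, node by node, so that all these $v_a$ are non-zero. Let $j\in S$ be the last node of $T$ in some order of Σ. It has no child in $T$. Changing $x_j$ therefore affects only $v_j$, and it can reverse the sign of $v_j$. So $q_i$ lies strictly between two points of its local set, a contradiction. This proves the claim.

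Let $C$ be an initial segment of τ. For each $i\notin C$, the claim gives an initial segment of an order in Σ that contains $C$ and omits $i$. Hence $C\in\mathcal C(\Sigma)$. Since $\mathcal C(\Sigma)$ is closed under intersection, necessity follows.

The last statement follows from the result of [9], because a linear order is consistent with $G$ iff its initial segments are ancestral. ∎

The least number of orders that produce $\mathbf p^\Sigma$ is thus the convex dimension of $\mathcal C(\Sigma)$, studied by Edelman and Saks [10]. For the geometry of all ancestral sets, its value is a known consequence of Dilworth's theorem. We include the short argument.

**Corollary 3.1.** *If no local credal set is a singleton, the least size of a family Σ with $\mathbf p^\Sigma=\mathbf p^*$ is the width of $G$.*

*Proof.* By Theorem 3.1, equality holds iff all ancestral sets are Σ-convex. An ancestral set $C$ is the intersection of the sets $nd(i)$, $i\notin C$. So equality holds iff every $i$ has some $\sigma\in\Sigma$ with $pre_\sigma(i)=nd(i)$.

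If one order serves both $i$ and a later node $j$ in this way, then $j$ is a descendant of $i$. Conversely, suppose each of $i_2,\dots,i_m$ is a descendant of the previous one. Then
$$nd(i_1)\subset nd(i_1)\cup\{i_1\}\subseteq nd(i_2)\subset\cdots\subset nd(i_m)\cup\{i_m\}$$
are nested ancestral sets, hence initial segments of one order. So we need the least number of chains covering $V$. By Dilworth's theorem [8], this is the width. ∎

**Example 3.1.** For isolated nodes, the orders $1,\dots,n$ and $n,\dots,1$ generate the geometry of intervals. For $n=3$, their intersection already satisfies the constraints of the orders $2,1,3$ and $2,3,1$. It does not satisfy those of $1,3,2$, since $\{1,3\}$ is not convex.

## 4. The loss in posterior inference

From now on $G$ has no arcs, $x_j\in\{0,1\}$, and $p(x_j=1)\in[l_j,u_j]$ with $0<l_j<u_j<1$. The largest odds of the two values are
$$o_j(1)=\frac{u_j}{1-u_j},\qquad o_j(0)=\frac{1-l_j}{l_j}.$$
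The *odds ratio* of node $j$ is $o_j(0)o_j(1)>1$. Put
$$D(y,x)=\prod_{j:\,y_j\ne x_j}o_j(y_j).$$
Then $D(z,x)\leqslant D(z,y)D(y,x)$, and
$$\mathbf p^*=\{p:\ p(y)\leqslant D(y,x)\,p(x)\text{ for all }x,y\}.\tag{1}$$
It suffices to impose (1) for $x,y$ that differ in one coordinate. The next lemma is a multiplicative form of McShane's Lipschitz envelope [16].

**Lemma 4.1.** *If a density $p$ satisfies $p(y)\leqslant\rho D(y,x)p(x)$ for all $x,y$, then there are $q\in\mathbf p^*$ and $Z\in[1,\rho]$ with $p\leqslant Zq\leqslant\rho p$.*

*Proof.* The function $\hat p(x)=\max_y p(y)/D(y,x)$ lies between $p$ and $\rho p$. It satisfies the inequalities in (1) by the triangle inequality for $D$. Normalize it. ∎

**Lemma 4.2.** *Let all odds ratios be at most λ and let $p\in\mathbf p^\Sigma$. If $x$ and $y$ differ exactly on $R$, and $F\supseteq R$ is open, then*
$$p(y)\leqslant\lambda^{|F\setminus R|}D(y,x)\,p(x).$$

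*Proof.* The points agree on the convex set $V\setminus F$. Factor $p(y)/p(x)$ along the chain of Lemma 3.1b. By Lemma 3.1a, node $j\in F$ contributes at most the upper probability of the value $y_j$ divided by the lower probability of the value $x_j$. For $j\in R$ this is $o_j(y_j)$. Otherwise it is $u_j/l_j$ or $(1-l_j)/(1-u_j)$, and both are at most λ. ∎

**Definition 4.1.** The *defect* of Σ is
$$c(\Sigma)=\max_{R\subseteq V}\ \min\{|F\setminus R|:\ F\supseteq R,\ F\text{ open}\}.$$

This is the covering radius of the open sets, regarded as an asymmetric covering code [2]. Let $\varphi(S)$ be the largest size of a convex subset of $S$. Taking complements gives $c(\Sigma)=\max_S(|S|-\varphi(S))$.

**Theorem 4.1.** *Fix Σ and $\lambda>1$. Then*
$$\sup\frac{\overline P^\Sigma(A\mid B)}{\overline P^*(A\mid B)}=\lambda^{c(\Sigma)},$$
*where the supremum is over all networks of $n$ isolated binary nodes with odds ratios at most λ, and all events with $A\cap B\neq\emptyset$.*

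*Proof.* Write $c=c(\Sigma)$. Let $p\in\mathbf p^\Sigma$. Lemmas 4.2 and 4.1 give $q\in\mathbf p^*$ with $p\leqslant Zq\leqslant\lambda^cp$. Hence $P(A\mid B)\leqslant\lambda^cQ(A\mid B)$.

For the converse we may assume $c\geqslant1$. Let the odds of $x_j=1$ range over $[\varepsilon,\lambda\varepsilon]$ for every $j$. Identify a point with its set $T$ of ones. Fix $\gamma\in(0,1/2)$ and put
$$p(T)\propto\varepsilon^{|T|}\lambda^{\gamma|T|+(1-2\gamma)\varphi(T)} .$$

Let $C=pre_\sigma(j)$ with $\sigma\in\Sigma$, and let $T\subseteq C$. If $C'\subseteq T\cup\{j\}$ is convex, then so is $C'\cap C=C'\setminus\{j\}$. Hence $\Delta=\varphi(T\cup\{j\})-\varphi(T)$ is 0 or 1. Given that the set of ones in $C$ is $T$, the odds of $x_j=1$ equal
$$\varepsilon\lambda^{\gamma+(1-2\gamma)\Delta}(1+O(\varepsilon)).$$
Thus $p\in\mathbf p^\Sigma$ for small ε.

Choose $S$ with $|S|-\varphi(S)=c$, and put $s=n-|S|$. Since $V$ is convex, $s\geqslant1$. We have
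$$p(V)/p(S)=(\lambda\varepsilon)^s\lambda^{(1-2\gamma)c-\gamma s},$$
whereas $q(V)/q(S)\leqslant(\lambda\varepsilon)^s$ for all $q\in\mathbf p^*$. Take $A=\{V\}$ and $B=\{V,S\}$. As $\varepsilon\to0$, these ratios tend to 0, so they are asymptotic to the conditional probabilities of $A$. Finally let $\gamma\to0$. ∎

It remains to minimize the defect. The next two lemmas are used again in later sections. In both, $1\leqslant r<n$.

**Lemma 4.3.** *For any orders $\sigma_1,\dots,\sigma_{n-r}$, possibly with repetitions, there are distinct nodes $\ell_1,\dots,\ell_{n-r}$ such that, for every $a$, the set $N$ of the remaining $r$ nodes precedes $\ell_a$ in $\sigma_a$.*

*Proof.* Let $\ell_a$ be the last node of $\sigma_a$ outside $\{\ell_1,\dots,\ell_{a-1}\}$. ∎

**Lemma 4.4.** *Let $|N|=r$, and let $\mathcal R$ be a family of at most $n-r$ subsets of $N$. There are $n-r$ orders with the following property. If $R\cap N$ is a union of $k$ members of $\mathcal R$, then some open $F\supseteq R$ has $|F\setminus R|\leqslant k$.*

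*Proof.* Assign distinct nodes $\ell_T\notin N$ to the sets $T\in\mathcal R$. For every $\ell\notin N$ take one order ending in $\ell$. If $\ell=\ell_T$, place $T$ immediately before $\ell$. Then all the sets $\{\ell\}$ and $T\cup\{\ell_T\}$ are open, and a union of them gives $F$. ∎

**Theorem 4.2.** *Let $c_n(r)$ be the least defect of a family of at most $n-r$ orders of $n$ isolated nodes. Uniformly in $1\leqslant r<n$,*
$$c_n(r)=\Theta\Big(1+\frac r{\log(2n/r)}\Big).$$
*If $r/\log n\to\infty$ and $r/n\to0$, then $c_n(r)\sim r/\log_2(n/r)$.*

*Proof.* Write $c=c_n(r)$.

*Upper bounds.* Fix $N$ of size $r$. For each $\ell\notin N$, take an order ending with $\ell$ followed by $N$. Then $R\cup N$ is always open, so $c\leqslant r$. This suffices when $n<3r$.

If $n\geqslant3r$, put $b=\lfloor\log_2(n/r-1)\rfloor\geqslant1$. Split $N$ into $\lceil r/b\rceil$ blocks of size at most $b$. The blocks have at most $r2^b\leqslant n-r$ subsets in total, so Lemma 4.4 gives $c\leqslant\lceil r/b\rceil$.

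*Lower bound.* Apply Lemma 4.3 to an optimal family. For $R\subseteq N$, choose an open $F\supseteq R$ such that $W=F\setminus R$ has at most $c$ elements. Write $F=\bigcup_aF_a$, where $F_a$ is a final segment of $\sigma_a$. If $F_a$ meets $N$, then it contains $\ell_a$, so $\ell_a\in W$. Therefore
$$R=\Big(\bigcup_{a:\,\ell_a\in W}F_a\cap N\Big)\setminus W .$$
Given $W$, this union is determined by the number of new nodes that each term adds in turn. These are at most $c$ non-negative integers with sum at most $r$. Hence
$$2^r\leqslant\binom{r+c}{c}\sum_{k\leqslant c}\binom nk .$$
This forces $c\geqslant1$. Since $c\leqslant r$, the right side is at most $(2er/c)^c(en/c)^c$. For $\zeta=r/c$ we obtain
$$\zeta\leqslant\log_2(n/r)+2\log_2\zeta+4 .$$
So $\zeta=O(\log(2n/r))$, and $\zeta\leqslant(1+o(1))\log_2(n/r)$ when $n/r\to\infty$. Both claims follow. ∎

In particular, $n-O(\log n)$ suitable orders lose only a constant factor. With $n/2$ orders, the worst-case loss is already exponential in $n$.

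## 5. Lower bounds for a fixed interval

The lower bound in Theorem 4.1 uses intervals that approach 0. We now show that the same threshold holds for every fixed interval, and that unconditional inference also breaks down.

**Theorem 5.1.** *Let all $n$ isolated binary nodes have the same fixed interval $[l,u]$, $0<l<u<1$, and let $n\to\infty$. Let $\Sigma_n$ be any non-empty family of at most $n-r(n)$ orders.*

*1) If $r/\ln n\to\infty$, there are events with $\overline P^{\Sigma_n}(A_n\mid B_n)/\overline P^*(A_n\mid B_n)\to\infty$.*

*2) If $r/(\ln n)^2\to\infty$, there are events with $\overline P^*(A_n)\to0$ and $\overline P^{\Sigma_n}(A_n)\to1$.*

*3) There are events $A_n$ with $\overline P^*(A_n)\to0$ and $\min_\Sigma\overline P^\Sigma(A_n)\to1$, where the minimum is over all non-empty families of at most $n-(\ln n)^4$ orders.*

The idea is to give some nodes a little too much bias whenever a certain parity is odd. No order in Σ detects this, because part of the parity is always revealed later.

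Put $t=\lceil11\ln n\rceil$. A *pattern* consists of a set $I\subset V$ of *targets* and sets $S_i\subseteq V\setminus I$, $i\in I$, with two properties:

- every node lies in at most $t$ of the sets $S_i$;
- every $S_i$ has a *private* node that lies in no other of them.

The pattern is *hidden from* Σ if, for all $i\in I$ and $\sigma\in\Sigma$, some node of $S_i$ follows $i$ in σ.

**Lemma 5.1.** *Let $g\geqslant1$ and $z\geqslant4\max(g,t)$ be integers with $2gz\leqslant r<n$. For every family of at most $n-r$ orders there is a hidden pattern with $m=gt$ targets and $\sum_i|S_i|\leqslant mz+4nm/z$.*

*Proof.* Take $\sigma_a,\ell_a,N$ from Lemma 4.3. In $N$, choose $g$ disjoint groups of size $z$, and $m$ further nodes to serve as private nodes. Independently in each group, choose $t$ targets uniformly at random. Call the other members of the group helpers.

A target is *exposed* in $\sigma_a$ if it follows all helpers of its group. Let $S_i$ consist of the helpers of the group of $i$, one private node, and all $\ell_a$ such that $i$ is exposed in $\sigma_a$. Then in every order some node of $S_i$ follows $i$. A helper lies in $t$ sets. The node $\ell_a$ lies in $U_a$ sets, where $U_a$ is the number of targets exposed in $\sigma_a$.

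The number $U$ of exposed targets in one group satisfies $\Pr(U\geqslant k)\leqslant(t/z)^k$. Since $t/z\leqslant1/4$, this gives $E\,U\leqslant2t/z$ and $E\,2^U\leqslant1+2t/z$. Hence $E\,2^{U_a}\leqslant e^{2gt/z}\leqslant e^{t/2}$, and
$$\Pr(U_a>t)\leqslant(\sqrt e/2)^t\leqslant n^{-2}.$$
By Markov's inequality, $\Pr(\sum_aU_a>4nm/z)\leqslant1/2$. So some choice has all $U_a\leqslant t$ and $\sum_aU_a\leqslant4nm/z$. ∎

Let $[\alpha,\beta]$ be the interval of log-odds corresponding to $[l,u]$. Put
$$\gamma=\frac{\alpha+\beta}2,\quad\delta=\min\Big(1,\frac{\beta-\alpha}4\Big),\quad\kappa=\min(l,1-u),\quad\eta=\frac\delta{2t}.$$
Below, $\varepsilon_1,\varepsilon_2,\varepsilon_3$ are positive constants depending only on $l$ and $u$.

For a pattern, let $\xi_i\in\{0,1\}$ be the parity of $\sum_{j\in S_i}x_j$. For a sign vector $s\in\{-1,1\}^V$, define
$$p(x)\propto\exp\Big(\sum_{j\notin I}(\gamma+\delta s_j)x_j+\sum_{i\in I}\big(\beta+\eta(\xi_i-1+\kappa/2)\big)x_i\Big).\tag2$$

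**Lemma 5.2.** *The density (2) has the following properties.*

*a) For $j\notin I$, the log-odds of $x_j=1$ given all other variables are within $\delta/2$ of $\gamma+\delta s_j$. In particular, they lie in $[\alpha,\beta]$.*

*b) Given $x_{V\setminus I}$, the targets are independent. A target with $\xi_i=1$ equals 1 with probability at least $u+\varepsilon_1/t$.*

*c) If the pattern is hidden from Σ, then $p\in\mathbf p^\Sigma$.*

*Proof.* a) Flipping $x_j$ changes at most $t$ parities, and $\eta t=\delta/2$.

b) No parity depends on a target. The log-odds in question are $\beta+\delta\kappa/(4t)$.

c) Nodes outside $I$ satisfy their constraints by a) and averaging. Let $i\in I$, $\sigma\in\Sigma$ and $C=pre_\sigma(i)$. The odds of $x_i=1$ given $x_C$ equal
$$E\big[e^{\beta+\eta(\xi_i-1+\kappa/2)}\mid x_C,\ x_i=0\big].$$
They are at least $e^{\beta-\eta}\geqslant e^\alpha$. Some $j\in S_i$ lies outside $C\cup\{i\}$. By a), each value of $x_j$ has probability at least κ given all other variables. Thus $P(\xi_i=0\mid x_C,x_i=0)\geqslant\kappa$. Since $1-e^{-\eta}\geqslant\eta/2$, the odds are at most
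$$e^{\beta+\eta\kappa/2}(1-\kappa\eta/2)\leqslant e^\beta .\qquad∎$$

For a pattern π with $m=gt$ targets, define the event
$$A_\pi=\Big\{\sum_{i\in I}\xi_i(x_i-u)\geqslant\varepsilon_1\kappa g/4\Big\}.$$

**Lemma 5.3.** *Every $q\in\mathbf p^*$ satisfies $Q(A_\pi\mid x_{V\setminus I})\leqslant e^{-\varepsilon_2g/t}$ for all $x_{V\setminus I}$. Every density (2) satisfies $P(A_\pi)\geqslant1-2e^{-\varepsilon_2g/t}$.*

*Proof.* Under $q$, fix $x_{V\setminus I}$ and reveal the targets one at a time. Each summand has conditional mean at most 0. Azuma–Hoeffding gives the bound $\exp(-\varepsilon_1^2\kappa^2g/(8t))$.

Under $p$, choose one private node for each target, and reveal these nodes last, one at a time. By Lemma 5.2a and averaging, each $\xi_i$ equals 1 with conditional probability at least κ. So $\sum\xi_i\geqslant\kappa m/2$, except with probability at most $e^{-\kappa^2m/2}$.

Given any $x_{V\setminus I}$ with this property, Lemma 5.2b shows that the sum defining $A_\pi$ has independent terms and mean at least $\varepsilon_1\kappa g/2$. It falls below $\varepsilon_1\kappa g/4$ with probability at most $\exp(-\varepsilon_1^2\kappa^2g/(8t))$. ∎

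*Proof of Theorem 5.1.* 1) Apply Lemma 5.1 with $g=\min(t,\lfloor r/(8t)\rfloor)$ and $z=4t$. Then $g\to\infty$. Let $B_n$ fix a value of $x_{V\setminus I}$ with all $\xi_i=1$, which the private nodes make possible. Let $A_n$ say that all targets equal 1. Then $\overline P^*(A_n\mid B_n)\leqslant u^m$. By Lemma 5.2, the ratio is at least $(1+\varepsilon_1/t)^{gt}\geqslant(1+\varepsilon_1)^g$.

2) Apply Lemma 5.1 with $g=\lfloor\sqrt{r/8}\rfloor$ and $z=4g$. Then $g/t\to\infty$. Take $A_n=A_\pi$ and use Lemmas 5.2c and 5.3.

3) We use the signs in (2) to announce which pattern is in force. Take
$$r=\lceil(\ln n)^4\rceil,\qquad g=t\lceil\ln\ln n\rceil,\qquad z=\lfloor(\ln n)^{5/2}\rfloor .$$
Lemma 5.1 applies for large $n$. Let Π be the set of all patterns with $m=gt$ targets and $\sum|S_i|\leqslant K$, where
$$K=mz+4nm/z=O\big(n\ln\ln n/\sqrt{\ln n}\big).$$
A pattern is specified by $I$ and at most $K$ pairs in $I\times V$. Hence
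$$|\Pi|\leqslant n^m(enm/K)^K\leqslant n^m(ez)^K=e^{o(n)}.$$

Put $\mu=e^\gamma/(1+e^\gamma)$. By Lemma 5.2a, under (2) each $s_j(x_j-\mu)$, $j\notin I$, has mean at least $\varepsilon_3$ given the other variables. Choose sign vectors $s^\pi$, $\pi\in\Pi$, whose pairwise inner products are at most $\varepsilon_3^2n/18$. A random choice works, since each of the $e^{o(n)}$ pairs fails with probability $e^{-\Omega(n)}$. Writing $I_\pi$ for the targets of π, put
$$B_\pi=\Big\{\sum_{j\notin I_\pi}s^\pi_j(x_j-\mu)\geqslant\varepsilon_3n/2\Big\},\qquad A_n=\bigcup_{\pi\in\Pi}(A_\pi\cap B_\pi).$$

Given Σ, take $\pi\in\Pi$ hidden from it, and take the density (2) with signs $s^\pi$. This density lies in $\mathbf p^\Sigma$. It gives $A_\pi$ probability $1-o(1)$ by Lemma 5.3. It gives $B_\pi$ probability $1-o(1)$ by Azuma–Hoeffding, because $m=o(n)$. Both estimates are uniform in Σ.

Suppose a point $x$ lies in $k$ of the events $B_\pi$. For large $n$, each of the corresponding sign vectors has inner product at least $\varepsilon_3n/3$ with the vector $(x_j-\mu)_{j\in V}$. Add these sign vectors and apply Cauchy–Schwarz:
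$$(k\varepsilon_3n/3)^2\leqslant n\,(kn+k^2\varepsilon_3^2n/18).$$
Thus $k\leqslant18/\varepsilon_3^2$. This is the usual argument for the Johnson bound in coding theory.

Each $B_\pi$ depends only on $x_{V\setminus I_\pi}$. So for $q\in\mathbf p^*$, Lemma 5.3 gives
$$Q(A_n)\leqslant e^{-\varepsilon_2g/t}\sum_\pi Q(B_\pi)\leqslant18\varepsilon_3^{-2}e^{-\varepsilon_2g/t}\to0.\qquad∎$$

**Remark 5.1.** Theorem 5.1 extends to arbitrary graphs, with $n$ replaced by the width, if all nodes are binary and have the interval $[l,u]$ for every value of their parents. Restrict the orders to a largest antichain, use (2) there, and make the other variables independent with probabilities in $[l,u]$. This density lies in $\mathbf p^\Sigma$. By averaging, the marginal on the antichain of any member of $\mathbf p^*$ satisfies (1).

## 6. Sensitivity and unconditional inference

We now show that the exponent 2 in part 2 of Theorem 5.1 cannot be lowered. The intervals $[l_j,u_j]$ may again differ.

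Fix $N\subseteq V$ with $|N|=r\geqslant1$. For $\theta\geqslant0$, multiply $o_j(0)$ and $o_j(1)$ by $e^\theta$ for all $j\in N$. Denote the resulting objects by $D_\theta$, $\mathbf p^*_\theta$ and $\overline P^*_\theta$.

**Theorem 6.1.** *For isolated binary nodes and every event $A$,*
$$\overline P^*_\theta(A)\leqslant\overline P^*(A)+\theta\sqrt r/2 .$$

A direct use of Lemma 4.1 would only give the factor $e^{\theta r}$. To obtain the square root, we read the dual linear program as a transport problem and show that its paths are short.

Fix $p\in\mathbf p^*$ and put $M=2n$. A *walk* is a sequence $X_0,\dots,X_M$ in $\{0,1\}^V$ in which every step flips at most one coordinate. It is *tight* if $p(X_i)=D(X_i,X_{i-1})p(X_{i-1})$ for all $i$. We write $H$ for entropy, $\mathrm I$ for mutual information and KL for relative entropy, all with natural logarithms.

The next lemma rests on the convexity of entropy along entropy-maximizing transport paths. This idea comes from Léonard [15], Hillion [13] and Samson [17]; see also [11]. We need a version that counts only the coordinates in $N$ and allows a non-product $p$, so we prove it directly.

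**Lemma 6.1.** *Suppose some random tight walk has $X_0\sim\nu$ and $X_M\sim\nu'$. Then there is such a walk whose expected number $s$ of flips in $N$ satisfies*
$$s^2\leqslant2r\big(\mathrm{KL}(\nu\|p)+\mathrm{KL}(\nu'\|p)\big).$$

*Proof.* The product $\prod_iD(X_i,X_{i-1})$ equals $D(X_M,X_0)$ if no coordinate is flipped twice, and it is larger otherwise. By (1), a walk is therefore tight iff no coordinate is flipped twice and $p(X_M)=D(X_M,X_0)p(X_0)$.

Let $J_i\in V\cup\{0\}$ be the coordinate flipped at step $i$, with 0 for no flip. Keeping $X_0$ and permuting $J_1,\dots,J_M$ preserves tightness and $X_M$.

Among laws of tight walks with the prescribed end distributions, take the one of largest entropy. It is unique by strict concavity, so it is invariant under permutations of the steps. It is also Markov. Indeed, the Markov chain with the same laws of consecutive pairs is admissible and has at least as much entropy.

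We have $H(X_i)-H(X_{i-1})=H(J_i\mid X_{i-1})-H(J_i\mid X_i)$. By swapping steps $i$ and $i+1$, and by the Markov property,
$$H(J_i\mid X_{i-1})-H(J_{i+1}\mid X_i)=H(J_{i+1}\mid X_{i-1})-H(J_{i+1}\mid X_{i-1},J_i),$$
$$H(J_{i+1}\mid X_{i+1})-H(J_i\mid X_i)=H(J_i\mid X_{i+1})-H(J_i\mid X_{i+1},J_{i+1}).$$
Adding these equalities gives
$$2H(X_i)-H(X_{i-1})-H(X_{i+1})=\mathrm I(J_i;J_{i+1}\mid X_{i-1})+\mathrm I(J_i;J_{i+1}\mid X_{i+1}).\tag3$$

Condition on a value of $X_{i-1}$, or on a value of $X_{i+1}$. Then $J_i$ and $J_{i+1}$ have a common law ω. They never take the same value in $N$, whereas independent copies would do so with probability $\sum_{j\in N}\omega_j^2$. So their mutual information is at least
$$-\ln\Big(1-\sum_{j\in N}\omega_j^2\Big)\geqslant\frac{\omega(N)^2}r .$$
The mean of $\omega(N)$ is $s/M$. By Jensen's inequality, (3) is at least $2s^2/(M^2r)$.

By tightness, $\ln p(X_i)-\ln p(X_{i-1})$ is a fixed function of $(X_0,J_i)$. Hence $E\ln p(X_i)$ is affine in $i$. Put
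$$K_i=-H(X_i)-E\ln p(X_i),$$
the relative entropy of the law of $X_i$ with respect to $p$. We have shown that $K_i-s^2i^2/(M^2r)$ is convex in $i$. Therefore
$$0\leqslant K_{M/2}\leqslant\frac{K_0+K_M}2-\frac{s^2}{4r}.\qquad∎$$

*Proof of Theorem 6.1.* We may assume that $A$ and $A^c$ are non-empty. The function $h(\theta)=\overline P^*_\theta(A)$ is non-decreasing. It is left-continuous, because mixing an optimal density with a little of a product density with interior marginals makes all constraints strict.

Fix θ and write $h=h(\theta)$. Take $\theta_k\downarrow\theta$ along which the difference quotients tend to the upper right derivative. Let $q_k$ be optimal at $\theta_k$. Passing to a subsequence, assume $q_k\to p$. Then $p\in\mathbf p^*_\theta$ and $P(A)=\lim h(\theta_k)\geqslant h$. So $p$ is optimal at θ, and $h(\cdot)$ is also right-continuous. Tightness will refer to $p$ and $D_\theta$.

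The number $h$ is the maximum of $\sum_{x\in A}q(x)$ subject to $\sum_xq(x)=1$ and $q(y)\leqslant D_\theta(y,x)q(x)$ for all neighbours $x,y$. These constraints already imply $q\geqslant0$, because odds ratios exceed 1. Linear programming duality gives multipliers $w_{xy}\geqslant0$ such that, for all real vectors $q$,
$$\sum_x(1_A(x)-h)\,q(x)=\sum_{x,y}w_{xy}\big(q(y)-D_\theta(y,x)q(x)\big).$$
By complementary slackness, $w_{xy}>0$ only if the step $x\to y$ is tight. Comparing coefficients, the flow $w_{xy}p(y)$ has net inflow $(1_A(x)-h)p(x)$ at each point $x$.

Tight steps form no cycles, so this flow decomposes into tight paths, each of length at most $n$. Normalizing and padding with idle steps, we get a random tight walk from $p(\cdot\mid A^c)$ to $p(\cdot\mid A)$. Put $v=h(1-h)$. The two relative entropies add up to $\ln(1/v)$. By Lemma 6.1, we may choose the walk so that $s\leqslant\sqrt{2r\ln(1/v)}$.

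Let $\psi_k=q_k/p$. From the end distributions of the walk,
$$h(\theta_k)-h=v\,E\big[\psi_k(X_M)-\psi_k(X_0)\big].$$
A tight step outside $N$ does not increase $\psi_k$. A tight step in $N$ multiplies it by at most $e^{\theta_k-\theta}$. Hence
$$h(\theta_k)-h\leqslant v\,s\,(e^{\theta_k-\theta}-1)\max\psi_k .$$
Since $\max\psi_k\to1$ and $v\leqslant1/4$, the upper right derivative is at most
$$v\sqrt{2r\ln(1/v)}\leqslant\tfrac14\sqrt{2r\ln4}<\sqrt r/2 .$$
This holds at every θ, and $h(\cdot)$ is continuous, so the theorem follows. ∎

**Theorem 6.2.** *Let $r\geqslant2$ and $b\geqslant1$ be integers with $r^b\leqslant n-r$. There is a family Σ of $n-r$ orders such that, for every network of $n$ isolated binary nodes with odds ratios at most λ and every event $A$,*
$$\overline P^\Sigma(A)\leqslant\lambda\,\overline P^*(A)+\frac{\lambda\ln\lambda}{2}\cdot\frac{\sqrt r}{b}.$$
*If λ is fixed and $r=o((\ln n/\ln\ln n)^2)$, then $b$ can be chosen so that the last term tends to 0.*

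*Proof.* Fix $N$ of size $r$. It has at most $r^b$ non-empty subsets of size at most $b$. Apply Lemma 4.4 to this family. Every set $R\cap N$ is a union of at most $1+|R\cap N|/b$ of its members. By Lemma 4.2, every $p\in\mathbf p^\Sigma$ therefore satisfies
$$p(y)\leqslant\lambda D_\theta(y,x)\,p(x),\qquad\theta=(\ln\lambda)/b .$$
Lemma 4.1, applied to the widened network, gives $P(A)\leqslant\lambda\overline P^*_\theta(A)$. Now use Theorem 6.1. For the last claim, take $b=\lfloor\ln(n-r)/\ln r\rfloor$. ∎

## 7. Concluding remarks

When every local credal set is imprecise, the main natural extension needs exactly as many orders as the graph is wide. For binary networks with a fixed common interval, tolerating large errors saves only polylogarithmically many of them. For isolated nodes, posterior and unconditional inference also behave differently. If $\ln n\ll r\ll(\ln n/\ln\ln n)^2$, every family of $n-r$ orders has unbounded posterior loss, while a suitable family keeps every negligible event negligible.

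Three points remain open.

1. Theorems 5.1 and 6.2 locate the second threshold only up to a factor $(\ln\ln n)^2$.
2. When the orders may depend on the event, we know only that the exponent of the threshold lies between 2 and 4.
3. Our positive approximation results concern isolated binary nodes. Extending them to larger state spaces or to graphs with arcs would need a substitute for Lemma 4.1.
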